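# The Cost of Depth in Contrastive Learning with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contrastive learning that rely on a restricted model class require the class to implement only a few augmentation-invariant features. Wide ReLU networks can implement infinitely many, so the regularizer decides which ones are learned. We study the choice made by weight decay and prove an exponential separation between depth two and every larger depth. The data contain $s$ independent Gaussian factors that augmentation leaves unchanged. At depth two, representation dimensionality $k=s+1$ suffices to recover all of them. At any fixed depth $L\ge3$, every near-minimizer recovers only $\operatorname{polylog}(k)$ factors, although its second-moment matrix is well conditioned. Recovering half of the factors therefore requires $k\ge\exp(s^{\Omega(1/L)})$. The result holds at unbounded width, for all sufficiently small weight decay, and in the minimum-norm limit. Constraining the middle layers in operator norm restores the guarantee for $k=s+1$ at every depth.

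## 1 Introduction

A contrastive loss usually has many minimizers, and their downstream performance can differ greatly (Saunshi et al., 2022). HaoChen and Ma (2022) explain how an architecture can resolve this ambiguity. If the model class implements only $m$ independent features that are nearly invariant to augmentation, then an $m$-dimensional representation must contain them all. On a hypercube with $s$ invariant coordinates, linear models succeed with dimensionality $k=s$, whereas unrestricted models can fail with exponentially large $k$.

This explanation does not reach wide multilayer networks, which can approximate every invariant function. Their inductive bias has to come from a preference among the functions they implement, and the most common explicit preference is weight decay. Does a wide ReLU network with weight decay behave like the linear model or like the unrestricted one?

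We show that the answer changes between depth two and depth three. For data with $s$ invariant Gaussian factors, our results are as follows.

| Model (unbounded width) | Factors recovered with $k\le s+1$ outputs | Dimensionality for all $s$ factors |
|---|---|---|
| Depth 2, weight decay | $k-1$ | $s+1$ suffices |
| Fixed depth $L\ge3$, weight decay | at most $\operatorname{polylog}(k)$ | $\exp(s^{\Omega(1/L)})$ is necessary |
| Any depth, middle layers bounded in operator norm | $k-1$ | $s+1$ suffices |

The second row is our main result (Theorem 3.4). The augmentation is perfect, all factors have equal strength, and each factor is an input coordinate. Nevertheless, the network reads only polylogarithmically many input directions and fills its $k$ outputs with nonlinear functions of them. The spectrum of the representation gives no sign of this collapse.

The cause is an economy of scale. Carrying one factor linearly through the network costs $L$ in squared weight norm. Producing $k$ orthonormal features from a narrow bottleneck costs about $k^{2/L}$ in total, which is sublinear exactly when $L\ge3$. This comparison alone would still leave room for $k^{2/L}$ factors. To reach $\operatorname{polylog}(k)$, we bound the cost of adding a *single* feature to an *arbitrary* efficient network. We then use this bound to show that the singular values of the first layer decay geometrically.

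Section 3 states the results and Section 4 explains the mechanism. Section 5 treats the hypercube example. Complete proofs are in the appendix.

## 2 Related works

HaoChen et al. (2021) analyze contrastive learning through the spectrum of the positive-pair graph. Saunshi et al. (2022) show that the function class must enter the analysis. HaoChen and Ma (2022) and Parulekar et al. (2023) give guarantees for classes of limited expressivity, and Cabannes et al. (2023) treat regularized kernel models. Our data follow the content–style model of von Kügelgen et al. (2021).

The closest work on self-supervised learning is by Xue et al. (2023). For linear models, they prove that minimum-norm solutions suppress features when the embedding is too small or the augmentation is imperfect, and they propose larger embeddings as one remedy. We show that at depth three this remedy can require exponential size. The dimensional collapse of Jing et al. (2022) is a loss of rank in the feature covariance, which does not occur here. That orthogonal features can be nonlinearly redundant is familiar from spectral embeddings (Blau and Michaeli, 2017).

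Weight decay is known to favor low rank in deep ReLU networks. Timor et al. (2023) and Jacot (2023a,b) prove bottleneck results whose strength grows with depth. Súkeník et al. (2024) study supervised classification with $K$ classes and unconstrained features. They construct solutions of rank $\Theta(\sqrt K)$ that outperform neural collapse; see also Garrod and Keating (2024). Our Lemma 4.1 uses their idea of restoring full rank with the last ReLU. These works do not bound the number of factors retained by every optimal contrastive representation. To our knowledge, neither the polylogarithmic bound at fixed depth nor the resulting separation was known.

## 3 From implementable to minimum-norm representations

For a representation $f:\mathbb R^d\to\mathbb R^k$ and a positive pair $(x,x^+)$, write
$$\mathcal E(f)=\mathbb E\|f(x)-f(x^+)\|^2,\qquad M_f=\mathbb E[f(x)f(x)^\top].$$
We use the loss studied by HaoChen and Ma (2022):
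$$\mathcal L_\lambda(f)=\mathcal E(f)+\lambda\|M_f-I\|_F^2,\qquad\lambda>0.$$
For a random vector $g$, we write $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$.

**Assumption 3.1 (Gaussian content, $\beta$-connected style).** A positive pair has the form $x=(c,\xi)$, $x^+=(c,\xi^+)$. The content $c\sim N(0,I_s)$ is independent of $(\xi,\xi^+)$. The styles $\xi,\xi^+$ have the same law, with $\mathbb E[\xi\xi^\top]\preceq I$. For some $\beta>0$, every square-integrable $g$ satisfies
$$\mathbb E(g(\xi)-g(\xi^+))^2\ge2\beta\operatorname{Var}(g(\xi)).$$

Independently resampled style has $\beta=1$. The positive-pair graph has one cluster for every value of $c$, so infinitely many orthonormal features are exactly invariant.

A network of depth $L$ computes
$$f_\theta(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,$$
where $\sigma$ is the ReLU and the hidden widths are arbitrary finite numbers. Biases are not penalized. With $\|\theta\|^2=\sum_l\|W_l\|_F^2$, weight decay of strength $\mu$ corresponds to the objective
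$$J(\theta)=\|\theta\|^2+\mu^{-1}\mathcal L_\lambda(f_\theta).$$
We allow $\mu=0$, with the convention $\infty\cdot0=0$. This case asks for the least norm among networks of zero loss.

Let $J^*$ be the infimum of $J$ over networks of depth $L$ with $k$ outputs. Since it need not be attained, we consider **$\gamma$-minimizers**, meaning networks with $J(\theta)\le J^*+\gamma$.

There is one downstream task for each factor.

**Definition 3.2 (Number of recovered factors).** Let $\varphi:\mathbb R\to\mathbb R$ be such that $\varphi(c_1)$ has mean zero and variance one. Define
$$\mathcal N_\varphi(f)=\sum_{i=1}^s\Big(1-\min_{w\in\mathbb R^k}\mathbb E\big(w^\top f(x)-\varphi(c_i)\big)^2\Big).$$
We write $\mathcal N(f)$ when $\varphi(t)=t$.

The average linear-probe error over the $s$ tasks is thus $1-\mathcal N_\varphi(f)/s$. The choice $\varphi=\operatorname{sgn}$ gives binary labels.

Our first theorem shows that weight decay makes a two-layer network behave like a linear model.

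**Theorem 3.3.** *Suppose Assumption 3.1 holds, $2\le k\le s+1$, $0\le\mu\le\min\{\lambda/16,\beta\}$ and $\gamma\le1$. At depth $L=2$, every $\gamma$-minimizer satisfies*
$$\mathcal N(f_\theta)\ge k-1-5\gamma.$$
*The same holds at every depth if we require $\|W_l\|_{\rm op}\le1$ for $1<l<L$ and replace $\|\theta\|^2$ by $\|W_1\|_F^2+\|W_L\|_F^2$.*

At $k=s+1$, the errors of all $s$ tasks therefore sum to at most $5\gamma$. One more layer with ordinary weight decay changes the outcome.

**Theorem 3.4 (Main theorem).** *There are an absolute constant $C$ and constants $C_L\ge1$ with the following property. Let $L\ge3$, $k\ge3$ and $G=C_L(\ln k)^{CL}$. Suppose Assumption 3.1 holds with $s\ge17\ln k$, and*
$$0\le\mu\le\min\{\lambda,\beta\}\,k^{1-2/L}/G,\qquad 0\le\gamma\le1/k.$$
*Then every $\gamma$-minimizer $\theta$, with $f=f_\theta$, satisfies the following.*

*(a) $\tfrac12I\preceq M_f\preceq\tfrac32I$.*

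*(b) For each integer $0\le r\le s$, there is an orthogonal projection $\Pi_r$ of $\mathbb R^d$ onto an $r$-dimensional subspace of the content space such that*
$$\|W_1-W_1\Pi_r\|_F^2\le\gamma+Gk\,e^{-r/G},\qquad \mathbb E\|f(x)-f(\Pi_rx)\|^2\le Gk\,(\gamma+e^{-r/G}).$$

*(c) $\mathcal N_\varphi(f)\le12\,G\ln k$ for every $\varphi$.*

*(d) Conversely, suppose $\Pi$ projects orthogonally onto an $r$-dimensional content subspace and $\mathbb E\|f-\mathbb E[f\mid\Pi x]\|^2\le k/8$. Then $r\ge\ln(k/2)/\ln(18G)$.*

None of these bounds depends on $s$, $d$ or the widths. By (b) and (d), the number of input directions on which $f$ effectively depends is $(\ln k)^{\Theta(1)}$ at each fixed depth. Part (b) also shows that the collapse occurs in the first layer.

Any fixed $\mu$ meets the hypothesis once $k$ is large. Moreover, $k^{1-2/L}/G$ is bounded below by a positive constant depending only on $L$. Part (c) thus gives the following corollary. The excluded case $s<17\ln k$ already has $k>e^{s/17}$.

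**Corollary 3.5.** *There are an absolute constant $a>0$ and constants $a_L>0$ such that the following holds under Assumption 3.1. Let $L\ge3$, $k\ge3$ and $0\le\mu\le a_L\min\{\lambda,\beta\}$. If some $(1/k)$-minimizer has average linear-probe error at most $1/2$, then*
$$k\ge\exp(a_L\,s^{a/L}).$$

**Comparison with HaoChen and Ma (2022).** Their upper bounds require all implementable invariant features to lie near one $k$-dimensional space. Theorem 3.3 holds for a universal class, where no such space exists. Their lower bounds for universal classes exhibit one bad minimizer, which leaves open that regularization selects a good one. Theorem 3.4 shows that, at depth three and beyond, weight decay selects only bad ones.

## 4 A marginal-cost viewpoint

Throughout this section, Assumption 3.1 holds, $L\ge3$, $k\ge3$ and $s\ge17\ln k$. The notation $\tilde O(\cdot)$ hides a factor of the form $C_L(\ln k)^{CL}$.

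Split $W_1=(W_c,W_\xi)$ into content and style columns. A **content network** has $W_\xi=0$, and hence $\mathcal E(f_\theta)=0$. The **product norm** of a network is $P=\prod_l\|W_l\|_F$. By homogeneity and the AM–GM inequality, the least value of $\|\theta\|^2$ over function-preserving rescalings of the layers is $LP^{2/L}$ (Neyshabur et al., 2015). Let $P^*(M)$ be the infimum of the product norm over content networks with second-moment matrix $M$.

**Many features can share a narrow bottleneck.**

**Lemma 4.1.** *$P^*(I_k)\le P_0:=C'_L\,k(\ln k)^{(L+1)/2}$, where $C'_L\ge1$ depends only on $L$.*

It follows that
$$J^*+1\le B:=LP_0^{2/L}+1=O_L\big(k^{2/L}(\ln k)^{4/3}\big).$$

**Every efficient network has room for one more feature.** A separate subnetwork for one feature has constant cost, far above the average cost $B/k$. The next lemma builds the feature on top of the existing layers, whatever they compute.

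**Lemma 4.2.** *Let $j\ge9$ and $R\ge1$. Let $M\succeq I/2$ be a $j\times j$ matrix with $P^*(M)\le jR$. Then $P^*(M)\ge j/4$, and for an absolute constant $C_1$,*
$$P^*(M\oplus1)\le P^*(M)+(2R\ln j)^{C_1}.$$

This lemma lets us assign a price $p$ to a missing output. Set
$$R=\frac{2B^{L/2}}k,\qquad p=\max\Big\{\frac{18B}{k},\ 2\Big(\frac k8\Big)^{2/L-1}(2R\ln k)^{C_1}\Big\},\qquad\Gamma=150\,p^2B^{L-2}.$$
Then $1\le R=\tilde O(1)$ and $p=\tilde O(k^{2/L-1})$. The powers of $k$ in $\Gamma$ cancel, and we obtain
$$1\le\Gamma=\tilde O(1),\qquad pB^{L-1}=\tilde O(k).\tag{1}$$

**Freezing weak inputs does little damage.** A *compression* of $M$ is a matrix $OMO^\top$, where $O$ has orthonormal rows. Compression preserves $M\succeq I/2$ and does not increase $\|M-I\|_F$.

**Lemma 4.3.** *Let $z$ and $a$ be independent. Let $f(z,a)\in\mathbb R^j$ have second-moment matrix $M$, with $\frac12I\preceq M\preceq\frac32I$, and put $V=\mathbb E\|f-\mathbb E[f\mid z]\|^2$. Let $W$ have $j$ rows and satisfy $\|W\|_{\rm op}^2\le p$. Then there are matrices $A_a\in\mathbb R^{j_a\times j}$ such that the second-moment matrix of $A_af(\cdot,a)$ is a compression of $M$ for almost every $a$, and*
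$$\mathbb E_a\big[\|A_aW\|_F^2+p(j-j_a)\big]\le\|W\|_F^2+150\,pV.$$

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $W_c$, padded with zeros. Let $\Pi_r$ project onto its top $r$ right singular vectors, viewed in $\mathbb R^d$. Put
$$S_r=\|W_1-W_1\Pi_r\|_F^2=\|W_\xi\|_F^2+\sum_{i>r}\tau_i^2.$$

**Proposition 4.4.** *Suppose $75p\mu\le\min\{\lambda,\beta\}$. Every network with $j\le k$ outputs and $\|\theta\|^2\le B$ satisfies*
$$J(\theta)+p(k-j)\ \ge\ J^*+S_r-\Gamma\tau_{r+1}^2\qquad(0\le r\le s).$$

The idea is to freeze $(I-\Pi_r)x$ at a random value. This saves the whole tail $S_r$. The frozen content affects the output only through $W_2$, whose Frobenius norm is bounded, so the damage is controlled by the single value $\tau_{r+1}^2$. At a minimizer, every tail sum is therefore at most $\Gamma$ times its first term, which forces geometric decay.

## 5 Instantiation on the hypercube

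The separation also appears in the example of Saunshi et al. (2022), in the form used by HaoChen and Ma (2022). The bound here is weaker than Theorem 3.4, but it needs only constant-factor optimality of the norm.

**Example 5.1.** A natural datum is uniform on $\{-1,1\}^d$. Augmentation keeps the first $s\ge2$ coordinates $c_1,\dots,c_s$ and multiplies each other coordinate by an independent uniform variable in $[1/2,1]$. Task $i$ has label $c_i$.

**Theorem 5.2.** *In Example 5.1, let $k=s+1$ and consider networks with $\mathcal L_\lambda(f_\theta)=0$.*

*(a) At depth two, the minimum of $\|\theta\|^2$ is attained, and every minimizer solves all $s$ tasks with zero error.*

*(b) At fixed depth $L\ge3$, every such network whose $\|\theta\|^2$ is at most twice the infimum has average linear-probe error at least $1-\tilde O(s^{-1/3})$.*

## 6 Conclusion

In our setting, weight decay gives wide two-layer ReLU networks the inductive bias of a linear model. With one more layer, it favors nonlinear features of a few input directions, and the required representation dimensionality becomes exponential in a power of $s$. Operator-norm control of the middle layers removes the effect.

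Our results concern near-optimal solutions of the population objective, and we do not show that gradient descent reaches them. The constants in Theorem 3.4 are large, so the separation is asymptotic. The exponential bound uses isotropic Gaussian content. It remains open whether that bound extends to the hypercube, and whether the number of recovered factors is in fact $O(\log k)$.

## A Preliminaries

We write $\Lambda=\lambda/\mu\in(0,\infty]$. Below, $C$ denotes absolute constants that may change from line to line.

We use three standard facts about a Lipschitz function $F$ of a standard Gaussian vector.

- Its Hermite components $F_n$ of total degree $n$ satisfy $\sum_n n\,\mathbb E\|F_n\|^2=\mathbb E\|\nabla F\|_F^2$.
- In particular, $\operatorname{Var}(F)\le\mathbb E\|\nabla F\|_F^2$ (the Poincaré inequality).
- If $F$ is scalar, centered and 1-Lipschitz, then $\mathbb EF^6\le C$ (Gaussian concentration).

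Applying Assumption 3.1 conditionally on $c$ gives
$$\mathcal E(f)\ge2\beta\,\mathbb E\|f-\mathbb E[f\mid c]\|^2.\tag{2}$$

**Deleting an output.** Let $v$ be a unit vector, and let the rows of $O$ be an orthonormal basis of $v^\perp$. Replacing $f$ by $Of$ leaves the hidden layers unchanged and does not increase $\mathcal E$. If $J$ is finite, it decreases by at least
$$\|W_L^\top v\|^2+\Lambda\big(v^\top(M_f-I)v\big)^2.\tag{3}$$

**Normalized networks.** A nonconstant network of depth $L\ge3$ can be rescaled so that $\|W_l\|_F=1$ for $l<L$ and $\|W_L\|_F=P$. Let $h$ be the output of hidden layer $L-2$, and write
$$g=\sigma(W_{L-1}h+b_{L-1}),\qquad f=W_Lg+b_L.$$
Both $h$ and $g$ are 1-Lipschitz functions of $W_1x$. Since $\mathbb E[xx^\top]\preceq I$, both have variance at most one.

**Attaching a neuron.** A *unit neuron* is a function $u=\sigma(w^\top h+b)-b'$ with $\|w\|=1$ and $\mathbb Eu=0$. It satisfies $\mathbb Eu^2\le1$. Let $A$ be a matrix with $Af$ nonconstant, and let $a$ be a vector. Then
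$$Af+au\ \text{ is computed with product norm at most }\ \|AW_L\|_F+\|a\|.\tag{4}$$
To see this for $a\ne0$, give the new neuron incoming weights $tw$ and outgoing weights $a/t$. The squared product norm is $(1+t^2)(\|AW_L\|_F^2+\|a\|^2/t^2)$. Now take $t^2=\|a\|/\|AW_L\|_F$.

**The bottleneck.** Fix an integer $q\ge1$. Let the rows of $Q$ be the top $q$ right singular vectors of $W_{L-1}$, or all of them if there are fewer. Put $y=Q(h-\mathbb Eh)$. Then $y$ is centered and 1-Lipschitz in $x$, and $\mathbb E\|y\|^2\le1$.

For any approximation $\hat y$ of $y$, let $\hat g=\sigma(W_{L-1}(\mathbb Eh+Q^\top\hat y)+b_{L-1})$. The discarded squared singular values are at most $1/q$, so
$$\mathbb E\|g-\hat g\|^2\le2/q+2\,\mathbb E\|y-\hat y\|^2.\tag{5}$$

## B Proofs for Section 3

**Proof of Theorem 3.3.** We prove the version with constrained middle layers, which includes $L=2$.

Let $\kappa=\min_{u\ge0}\{2u+\Lambda(u^2-1)^2\}\le2$, attained at $u_0$. Take one output equal to the constant $1$. For $i<k$, take $\sigma(c_i+b)$, centered and scaled to standard deviation $u_0$, and use identity middle layers. As $b\to\infty$, the balanced weight cost of each such output tends to $2u_0$. Hence the infimum of the objective is at most $(k-1)\kappa$.

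Now consider a $\gamma$-minimizer, and let $g$ be its last hidden layer. Decompose $g-\mathbb Eg=g_1+g_2+g_3$ orthogonally. Here $g_1$ is linear in $c$, $g_2$ consists of the Hermite degrees at least two of $\mathbb E[g\mid c]$, and $g_3=g-\mathbb E[g\mid c]$. Since $g$ is a 1-Lipschitz function of $W_1x$,
$$\mathbb E\|g_1\|^2+2\,\mathbb E\|g_2\|^2\le\|W_c\|_F^2,\qquad\mathbb E\|g_3\|^2\le\|W_\xi\|_F^2.$$

Let $O$ have $k-1$ orthonormal rows orthogonal to $\mathbb Ef$. Put $\Sigma_n=\operatorname{Cov}(OW_Lg_n)$ and $M'=OM_fO^\top=\Sigma_1+\Sigma_2+\Sigma_3$. Let $\tilde g=g_1+\sqrt2g_2+g_3$, and let $\|\cdot\|_*$ denote the nuclear norm. Then
$$\operatorname{tr}(M'+\Sigma_2)^{1/2}=\|OW_L\operatorname{Cov}(\tilde g)^{1/2}\|_*\le\|W_L\|_F\|W_1\|_F.$$
By AM–GM and near-optimality,
$$\gamma\ge\Big[2\operatorname{tr}M'^{1/2}+\Lambda\|M'-I\|_F^2-(k-1)\kappa\Big]+2\Big[\operatorname{tr}(M'+\Sigma_2)^{1/2}-\operatorname{tr}M'^{1/2}\Big]+\frac{\mathcal E(f)}\mu.$$

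All three terms are nonnegative. An eigenvalue of $M'$ outside $[1/2,3/2]$ would make the first term at least $\Lambda/4-2\ge2$, so there is none. Thus $M'+\Sigma_2\preceq3I$, and the second term equals
$$\int_0^1\operatorname{tr}\big((M'+t\Sigma_2)^{-1/2}\Sigma_2\big)\,dt\ \ge\ \operatorname{tr}\Sigma_2/\sqrt3.$$
The third term and (2) give $\operatorname{tr}\Sigma_3\le\gamma/2$. Probing with $Of$ alone, we conclude that
$$\mathcal N(f)\ge\operatorname{tr}(M'^{-1}\Sigma_1)\ge k-1-2\operatorname{tr}(\Sigma_2+\Sigma_3)\ge k-1-5\gamma.\qquad\blacksquare$$

**Proof of Theorem 3.4.** By (1), we can choose the constants in $G$ so that
$$G\ge\max\{\Gamma,\ B/k,\ 2pB^{L-1}/k,\ 75pk^{1-2/L}\}.$$
Then $75p\mu\le\min\{\lambda,\beta\}$, so Proposition 4.4 applies and $\Lambda\ge75p$. Also $\|\theta\|^2\le B$ and $\gamma\le1/k\le p$.

*(a)* Delete an output direction $v$ and apply Proposition 4.4 with $j=k-1$ and $r=s$. This shows that the quantity (3) is at most $p+\gamma\le2p$ for every unit $v$. Part (a) follows, as does the bound $\|W_L\|_{\rm op}^2\le2p$.

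*(b)* For $r<s$, Proposition 4.4 with $j=k$ gives
$$S_r\le\gamma+\Gamma\tau_{r+1}^2=\gamma+\Gamma(S_r-S_{r+1}).$$
Hence $S_{r+1}-\gamma\le(1-1/\Gamma)(S_r-\gamma)$. Since $S_0\le B$, we get $S_r\le\gamma+Be^{-r/\Gamma}$ for all $r\le s$. Moreover,
$$\mathbb E\|f(x)-f(\Pi_rx)\|^2\le2pB^{L-2}S_r\le2pB^{L-1}(\gamma+e^{-r/\Gamma}).$$

*(c)* Let $r=\lceil G\ln k\rceil$. If $r>s$, the claim follows from $\mathcal N_\varphi\le s$. Otherwise, let a bar denote conditional expectation given $\Pi_rx$. By (b), $\mathbb E\|f-\bar f\|^2\le2G$.

The targets $Y_i=\varphi(c_i)$ are orthonormal. In terms of the normalized Hermite coefficients of $\varphi$,
$$\mathbb E\bar Y_i^2=\sum_{n\ge1}\hat\varphi_n^2\|\Pi_re_i\|^{2n}\le\|\Pi_re_i\|^2.$$
The $i$-th summand of $\mathcal N_\varphi$ is the squared norm of the projection of $Y_i$ onto $\operatorname{span}(f_1,\dots,f_k)$. Split $Y_i=\bar Y_i+(Y_i-\bar Y_i)$. Using $M_f\succeq I/2$ and $\mathbb E[f(Y_i-\bar Y_i)]=\mathbb E[(f-\bar f)Y_i]$, we bound this summand by
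$$2\|\Pi_re_i\|^2+4\big\|\mathbb E[(f-\bar f)Y_i]\big\|^2.$$
Summing over $i$ and applying Bessel's inequality gives $\mathcal N_\varphi\le2r+8G\le12G\ln k$.

*(d)* Now put $\bar f=\mathbb E[f\mid\Pi x]$. Then
$$\mathbb E\|\nabla\bar f\|_F^2\le\mathbb E\|\nabla_cf\|_F^2\le2pB^{L-1}\le Gk.$$
Truncating $\bar f$ at Hermite degree $\lceil16G\rceil$ loses at most $k/16$ in squared norm. By orthogonality, the truncation is within squared distance $3k/16$ of $f$.

The coordinates of the truncation lie in a function space of dimension $D\le(18G)^r$. It therefore vanishes on an output subspace of dimension at least $k-D$. By (a), $(k-D)/2\le3k/16$, so $D\ge k/2$. $\blacksquare$

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Let $r=\lceil17\ln k\rceil\le s$, and use only the first $r$ content coordinates. By Hoeffding's inequality, two random vectors in $\{\pm r^{-1/2}\}^r$ have absolute inner product above $1/2$ with probability at most $2e^{-r/8}$. A union bound gives unit vectors $w_1,\dots,w_k$ with $\|w_i\pm w_j\|\ge1$ for $i\ne j$.

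Put $\omega^2=2\ln(8k)$ and $\psi_i=\cos(\omega w_i^\top c)$. Then
$$\mathbb E[\psi_i\psi_j]=\tfrac12\big(e^{-\omega^2\|w_i-w_j\|^2/2}+e^{-\omega^2\|w_i+w_j\|^2/2}\big).$$
The diagonal entries are at least $1/2$ and the others are at most $1/(8k)$. So this Gram matrix is at least $\frac38I$.

Let $T$ be the piecewise linear interpolant of $\cos(\omega t)$ on a fine grid in $[-t_0,t_0]$, extended by constants. With $t_0=O(\sqrt{\ln k})$, we can make its squared Gaussian $L^2$ error at most $1/(100k)$. The function $T$ is a constant plus a finite combination of functions $\sigma(t-b)$. The absolute coefficients sum to at most $2\omega+2t_0\omega^2=O(\ln^{3/2}k)$.

For every unit vector $v$,
$$\Big\|\sum_iv_iT(w_i^\top c)\Big\|_{L^2}\ge\sqrt{3/8}-1/10>1/2.$$
Hence a matrix of operator norm at most $2$ makes the functions $T(w_i^\top c)$ exactly orthonormal. The result is a two-layer network $b+\sum_na_n\sigma(u_n^\top c+b_n)$ with $\sum_n\|a_n\|\|u_n\|=O(k\ln^{3/2}k)$. After each neuron is rescaled to have $\|a_n\|=\|u_n\|$, this sum is its product norm.

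Prepend one layer computing $(\sigma(c),\sigma(-c))\in\mathbb R^{2r}$, followed by $L-3$ identity layers. Replace each $u_n$ by $(u_n,-u_n)$. The function is unchanged, and the product norm is multiplied by $\sqrt2\,(2r)^{(L-2)/2}$. $\blacksquare$

### C.2 Proof of Lemma 4.2

We first show that an efficient network cannot be approximated using few values.

**Lemma C.1.** *Consider a normalized network with $j\ge4$ outputs and $M_f\succeq I/2$. If $\hat g$ takes at most $j/4$ values, then $\mathbb E\|g-\hat g\|^2\ge j^2/(16P^2)$. In particular, $P\ge j/4$.*

*Proof.* Let $H$ project onto the orthogonal complement of the span of the values of $W_L\hat g+b_L$ and the top $\lfloor j/4\rfloor$ left singular vectors of $W_L$. Then $\operatorname{rank}H\ge j/2$ and $\|HW_L\|_{\rm op}^2\le4P^2/j$. Thus
$$j/4\le\mathbb E\|Hf\|^2=\mathbb E\|HW_L(g-\hat g)\|^2\le(4P^2/j)\,\mathbb E\|g-\hat g\|^2.$$
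For the last claim, take $\hat g=\mathbb Eg$ and use $\operatorname{Var}(g)\le1$. $\blacksquare$

**Lemma C.2 (A new neuron exists).** *Consider a normalized content network with $j\ge9$ outputs, $M_f\succeq I/2$ and $P\le jR$, where $R\ge1$. Some unit neuron has $L^2$ distance at least $(2R\ln j)^{-C}$ from $\mathcal S=\operatorname{span}(1,f_1,\dots,f_j)$.*

*Proof.* Put $\epsilon=1/(64R^2)$, $q=\lceil1/\epsilon\rceil$ and $m=j+1$. Let $y$ be the bottleneck from Appendix A. Lemma C.1 and (5) give
$$\mathbb E\operatorname{dist}(y,Z)^2\ge\epsilon\quad\text{for every nonempty set }Z\text{ with }|Z|\le j/4.\tag{6}$$
Let $\delta\le1$ be the supremum of the distances of unit neurons from $\mathcal S$. We show that if $\delta$ is small, then $y$ concentrates near $m$ points, and hence near $j/4$ points, which contradicts (6). The parameters $0<\eta\le\rho\le1$ are chosen at the end.

*Step 1: cosines are close to $\mathcal S$.* Let $t=w^\top y$ with $\|w\|=1$. For a smooth function $F$ with bounded second derivative,
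$$F(t)=F(0)+F'(0)t+\int_0^\infty\big[F''(b)\sigma(t-b)+F''(-b)\sigma(-t-b)\big]\,db.$$
The function $t=\sigma(t)-\sigma(-t)$ is within $2\delta$ of $\mathcal S$. For $b>0$ we have $\sigma(\pm t-b)\le|t|^3/b^2$, and $\mathbb Et^6\le C$. So $\sigma(\pm t-b)$ is within $\min\{\delta,C/b^2\}$ of $\mathcal S$. Integrating over $b$ gives
$$\operatorname{dist}(F(t),\mathcal S)\le2\delta|F'(0)|+C\sqrt\delta\,\|F''\|_\infty.$$

Apply this to the random Fourier feature $\psi(y)=\sqrt2\cos(\omega^\top y+b)$, where $\omega\sim N(0,\eta^{-2}I)$ and $b$ is uniform on $[0,2\pi]$ (Rahimi and Recht, 2007). We obtain
$$\mathbb E_\psi\operatorname{dist}(\psi,\mathcal S)^2\le C\delta q^2\eta^{-4},\qquad\mathbb E_\psi[\psi(y)\psi(y')]=e^{-\|y-y'\|^2/(2\eta^2)}.\tag{7}$$

*Step 2: $m$ balls cover most of the mass.* Let $\nu$ be the law of $y$, let $\mathbb B$ denote closed balls, and let $\Omega_0$ be the whole space. For $i=1,\dots,m$, choose $z_i$ to maximize the $\nu$-mass of $A_i=\Omega_{i-1}\cap\mathbb B(z_i,\rho)$. A maximizer exists because this mass is upper semicontinuous in $z_i$ and vanishes at infinity. Then set $\Omega_i=\Omega_{i-1}\setminus\mathbb B(z_i,2\rho)$.

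Let $U=\nu(\Omega_m)$ and $\zeta=e^{-\rho^2/(2\eta^2)}$. We claim that
$$U\le C\delta q^2\eta^{-4}+m\zeta.\tag{8}$$
We may assume $U>0$. Let $\pi=\sup_z\nu(\Omega_m\cap\mathbb B(z,\rho))$. By the greedy choice, $0<\pi\le\nu(A_i)$ for all $i$. The sets $A_1,\dots,A_m,\Omega_m$ are separated: points in different sets are more than $\rho$ apart.

Reweight the law of $c$ by $1$ on $\{y\in\Omega_m\}$, by $\pi/\nu(A_i)$ on $\{y\in A_i\}$, and by $0$ elsewhere. The resulting measure is dominated by the original law and has mass $U+m\pi$. It gives mass at most $\pi$ to the $\rho$-ball around any retained value of $y$.

In $L^2$ of this measure, the operator $\mathbb E_\psi[\psi\otimes\psi]$ has the Gaussian kernel in (7). Its trace is $U+m\pi$, and by the Schur test its operator norm is at most $\pi+\zeta$. Since $\dim\mathcal S\le m$ and reweighting only decreases distances,
$$\mathbb E_\psi\operatorname{dist}(\psi,\mathcal S)^2\ge U+m\pi-m(\pi+\zeta).$$
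Together with (7), this proves (8).

*Step 3: the balls are mostly connected.* Form a graph on $Z=\{z_1,\dots,z_m\}$ by joining points at distance at most $6\rho$. For each connected component $K$, define
$$\pi_K=\Pr(\operatorname{dist}(y,K)\le2\rho),\qquad F_K=\min\{1,(3-\operatorname{dist}(y,K)/\rho)_+\}.$$
Then $\sum_K\pi_K=1-U$, and $F_K$ is $(1/\rho)$-Lipschitz in $c$. Its gradient vanishes almost everywhere outside the event $\{0<F_K<1\}$. These events are disjoint and contained in $\{y\in\Omega_m\}$. The Poincaré inequality therefore gives $\sum_K\operatorname{Var}(F_K)\le U/\rho^2$.

On the other hand, comparing two independent samples gives $\operatorname{Var}(F_K)\ge\pi_K(1-U-\pi_K)$. For the component $K_0$ of largest mass, it follows that
$$(1-U)(1-U-\pi_{K_0})\le U/\rho^2.$$
Hence $1-\pi_{K_0}\le3U/\rho^2$ when $U\le1/2$. The same bound is trivial when $U>1/2$.

*Step 4: a connected set needs fewer centers.* Take a maximal subset of $K_0$ whose pairwise graph distances are at least $15$. If it has two or more points, the graph balls of radius $7$ around them are disjoint and each contain at least $8$ vertices. In either case the subset has at most $m/8$ points.

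By maximality, every $y$ within $2\rho$ of $K_0$ is within $14\cdot6\rho+2\rho=86\rho$ of this subset. Adding the origin gives a set of at most $m/8+1\le j/4$ points.

The Poincaré inequality gives $\operatorname{Var}(\|y\|^2)\le4$, so $\mathbb E\|y\|^4\le5$. By (6) and Cauchy–Schwarz,
$$\epsilon\le(86\rho)^2+\sqrt{15U/\rho^2}.$$
Choose $\rho$ so that $(86\rho)^2=\epsilon/2$. Then $U\ge a_0\epsilon^3$ for an absolute constant $a_0\in(0,1)$. Choose $\eta$ so that $m\zeta=a_0\epsilon^3/2$; this $\eta$ is at most $\rho$. Now (8) yields
$$\delta\ge\frac{\epsilon^3\eta^4}{Cq^2}\ge\frac{\epsilon^7}{C\ln^2(j/\epsilon)}.$$
Any unit neuron at distance at least $\delta/2$ from $\mathcal S$ proves the lemma. $\blacksquare$

**Proof of Lemma 4.2.** The lower bound on $P^*(M)$ follows from Lemma C.1.

For the upper bound, choose a normalized content network with second-moment matrix $M$ and product norm $P\le P^*(M)+1/4\le2jR$. Lemma C.2, applied with $2R$, provides a unit neuron $u$. Put
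$$\alpha=M^{-1}\mathbb E[fu],\qquad u^\perp=u-\alpha^\top f,\qquad\delta=\|u^\perp\|_{L^2}.$$
Then $\mathbb E[fu^\perp]=0$ and $(4R\ln j)^{-C}\le\delta\le1$. Also $\alpha^\top M\alpha\le1$, so $\|\alpha\|^2\le2$.

We will append the output $u^\perp/\delta$. The cost of subtracting $\alpha^\top f$ depends on $D=\|W_L^\top\alpha\|^2$, which we bound using the near-minimality of $P$. Consider the competitor
$$f+\tfrac12\alpha u^\perp=(I-\tfrac12\alpha\alpha^\top)f+\tfrac12\alpha u.$$
Its second-moment matrix is $M'=M+\frac14\delta^2\alpha\alpha^\top\succeq M$. The matrix $M^{1/2}M'^{-1/2}$ is a contraction, and applying it restores the second moment to $M$. Furthermore,
$$\|(I-\tfrac12\alpha\alpha^\top)W_L\|_F^2=P^2-(1-\tfrac14\|\alpha\|^2)D\le P^2-D/2.$$
By (4),
$$P-\frac14\le P^*(M)\le\sqrt{P^2-D/2}+\frac{\|\alpha\|}2\le P-\frac D{4P}+\frac1{\sqrt2}.$$
Hence $D\le4P$.

The representation $(f,u^\perp/\delta)$ has second-moment matrix $M\oplus1$. A second use of (4) gives
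$$P^*(M\oplus1)\le\sqrt{P^2+D/\delta^2}+\frac1\delta\le P+\frac2{\delta^2}+\frac1\delta\le P^*(M)+\frac4{\delta^2}.\qquad\blacksquare$$

### C.3 Proof of Lemma 4.3

Put $\tilde f=M^{-1/2}f$ and $N_a=\mathbb E_z[\tilde f\tilde f^\top]$, so that $\mathbb E_aN_a=I$. Let $\Delta_a=\|N_a^{1/2}-I\|_F^2$.

The function $\bar f=\mathbb E[\tilde f\mid z]$ has second-moment matrix at most $I$. Cauchy–Schwarz in an eigenbasis of $N_a$ gives $\mathbb E_z[\bar f^\top\tilde f]\le\operatorname{tr}N_a^{1/2}$. Averaging over $a$,
$$\mathbb E_a\operatorname{tr}N_a^{1/2}\ge\mathbb E\|\bar f\|^2=j-\mathbb E\|\tilde f-\bar f\|^2\ge j-2V.$$
Therefore $\mathbb E_a\Delta_a=2j-2\,\mathbb E_a\operatorname{tr}N_a^{1/2}\le4V$.

Define $\chi(t)=t^{-1/2}$ for $t\ge1/4$ and $\chi(t)=0$ otherwise. Let $H_a=\chi(N_a)^2N_a$, which is an orthogonal projection, and let $j_a$ be its rank. Let the rows of $O_a$ be an orthonormal basis of $M^{-1/2}\operatorname{range}(H_a)$. Set
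$$A_a=O_aM^{1/2}\chi(N_a)M^{-1/2}.$$
The second-moment matrix of $A_af(\cdot,a)$ is $O_aM^{1/2}H_aM^{1/2}O_a^\top=O_aMO_a^\top$, as required.

For $u\ge0$ we have
$$\mathbf 1_{u<1/2}\le4(u-1)^2,\qquad(\chi(u^2)-1)^2\le4(u-1)^2,\qquad\Big|\chi(u^2)-1+\frac{u^2-1}2\Big|\le6(u-1)^2.$$
For $u\ge1/2$, the expression in the last absolute value equals $(u-1)^2(u+2)/(2u)$. The remaining cases are immediate.

Put $D_a=\chi(N_a)-I$. These inequalities and $\mathbb E_a(N_a-I)=0$ give
$$j-j_a\le4\Delta_a,\qquad\|D_a\|_F^2\le4\Delta_a,\qquad\|\mathbb E_aD_a\|_*\le6\,\mathbb E_a\Delta_a.$$
Since $\|A_aW\|_F\le\|W+M^{1/2}D_aM^{-1/2}W\|_F$, expanding the square yields
$$\mathbb E_a\|A_aW\|_F^2\le\|W\|_F^2+2\sqrt3\,p\,\|\mathbb E_aD_a\|_*+3p\,\mathbb E_a\|D_a\|_F^2.$$
Including the term $p(j-j_a)$, the total excess over $\|W\|_F^2$ is at most $(12\sqrt3+12+4)\,p\cdot4V\le150pV$. $\blacksquare$

### C.4 Proof of Proposition 4.4

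We allow networks with no outputs, for which the loss is zero.

*Step 1: missing outputs can be supplied at price $p$.* We claim that every content network with $j\le k$ outputs and second-moment matrix $M\succeq I/2$ satisfies
$$J(\theta)+p(k-j)\ge J^*.\tag{9}$$
Suppose not. Then $j<k$ and $p(k-j)<B$, so $1\le k-j<k/18$. In particular, $j>k/2>9$. For $j\le i\le k$, let
$$M_i=M\oplus I_{i-j},\qquad T_i=LP^*(M_i)^{2/L}+\Lambda\|M-I\|_F^2+p(k-i).$$
By assumption, $T_j<J^*$.

If $T_i<J^*$ and $i<k$, then $P^*(M_i)\le B^{L/2}\le iR$. Lemma 4.2 gives $P^*(M_i)\ge k/8$. The same lemma and the concavity of $t\mapsto t^{2/L}$ then give
$$LP^*(M_{i+1})^{2/L}-LP^*(M_i)^{2/L}\le2(k/8)^{2/L-1}(2R\ln k)^{C_1}\le p.$$
So $T_{i+1}\le T_i$, and by induction $T_k<J^*$. But $T_k$ is an infimum of objective values of networks with $k$ outputs. This contradiction proves (9).

*Step 2: pruning.* Now let $\theta$ be as in the proposition, and assume that $J(\theta)$ is finite. Suppose a unit vector $v$ has $\|W_L^\top v\|^2>p$ or $|v^\top(M_f-I)v|>1/2$. By (3) and $\Lambda\ge4p$, deleting $v$ does not increase $J(\theta)+p(k-j)$. The deletion does not change the hidden layers. After repeating this, we may assume that
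$$\|W_L\|_{\rm op}^2\le p,\qquad\tfrac12I\preceq M_f\preceq\tfrac32I.$$

*Step 3: freezing.* The vectors $z=\Pi_rx$ and $a=(I-\Pi_r)x$ are independent. For each fixed style, the Jacobian of $f$ in the content directions orthogonal to the range of $\Pi_r$ is almost everywhere
$$W_LD_{L-1}W_{L-1}\cdots D_2W_2D_1W_c^{\rm tail}.$$
Here the $D_l$ are diagonal matrices with entries in $\{0,1\}$, and $W_c^{\rm tail}$ is the restriction of $W_c$ to those directions. Its operator norm is $\tau_{r+1}$.

Because $L\ge3$, the matrix $W_2$ is a middle layer. Bound it in Frobenius norm and all other factors in operator norm. The squared Frobenius norm of the Jacobian is then at most $pB^{L-2}\tau_{r+1}^2$. By (2), Jensen's inequality and the Poincaré inequality,
$$V=\mathbb E\|f-\mathbb E[f\mid c]\|^2+\mathbb E\|\mathbb E[f\mid c]-\mathbb E[f\mid z]\|^2\le\frac{\mathcal E(f)}{2\beta}+pB^{L-2}\tau_{r+1}^2.\tag{10}$$

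Apply Lemma 4.3 with $W=W_L$. Let $\theta_a$ be the network computing $x'\mapsto A_af(\Pi_rx'+a)$. Its first weight matrix is $W_1\Pi_r$, its first bias is $b_1+W_1a$, and its last weight matrix is $A_aW_L$. It is a content network whose second-moment matrix is a compression of $M_f$.

Apply (9) to $\theta_a$ and average over $a$:
$$J^*\le\|\theta\|^2-S_r+\Lambda\|M_f-I\|_F^2+p(k-j)+150\,pV.$$
By (10) and $75p\mu\le\beta$, the last term is at most $\mathcal E(f)/\mu+\Gamma\tau_{r+1}^2$. Therefore
$$J^*\le J(\theta)+p(k-j)-S_r+\Gamma\tau_{r+1}^2.\qquad\blacksquare$$

## D Proofs for Section 5

**Proof of Theorem 5.2.** The input is centered and its covariance is diagonal. Invariant coordinates have variance $1$ and the others have variance $7/12$. Zero loss implies $M_f=I$.

*(a)* The matrix $\operatorname{Cov}(f)=I-(\mathbb Ef)(\mathbb Ef)^\top$ has at least $s$ eigenvalues equal to one. With $g$ denoting the hidden layer,
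$$s\le\operatorname{tr}\operatorname{Cov}(f)^{1/2}\le\|W_2\|_F\sqrt{\operatorname{Var}(g)}\le\|W_2\|_F\|W_1\|_F\le\|\theta\|^2/2.$$
The outputs $1$ and $\sigma(c_i+1)-1$, for $i\le s$, attain equality.

Every minimizer therefore has $\operatorname{Var}(g)=\|W_1\|_F^2$. This forces $W_\xi=0$. It also forces $|\sigma(t)-\sigma(t')|=|t-t'|$ almost surely for independent copies $t,t'$ of each preactivation. So each preactivation is constant or almost surely nonnegative, and $f$ is affine in $c$. Its $s+1$ orthonormal coordinates span all affine functions of $c$, which include the labels.

*(b)* Take $k$ distinct parities of the first $r=\lceil\log_2k\rceil\le s$ coordinates. They are orthonormal and invariant. Each is a piecewise linear function of a sum of at most $r$ coordinates, with at most $r+1$ slope changes of size at most $2$. The layer construction in Appendix C.1 then gives a zero-loss network of product norm $\tilde O(k)$. Hence any network as in the statement has $P=\tilde O(k)$.

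Normalize this network and put $q=\lceil k^{2/3}\rceil$. Let $\hat y$ be its bottleneck $y$ with every coordinate rounded to the nearest multiple of $1/q$. By (5), $\mathbb E\|g-\hat g\|^2\le3/q$. Each $q\hat y_i$ is an integer with second moment at most $(q+1)^2$. So the Shannon entropy of $\hat y$ is $O(q\ln q)$.

Let a bar denote conditional expectation given $\hat y$. Pinsker's inequality and the independence of the $c_i$ give
$$\sum_i\mathbb E\bar c_i^{\,2}\le2\sum_iI(c_i;\hat y)\le2I(c;\hat y)=O(q\ln q).$$

Let $f'$ be the component of $f$ orthogonal to the top $q$ left singular vectors of $W_L$. The remaining squared singular values are at most $P^2/q$, so $\mathbb E\|f'-\bar f'\|^2\le3P^2/q^2$. Also,
$$\mathbb E[f'c_i]=\mathbb E[f'\bar c_i]+\mathbb E[(f'-\bar f')c_i].$$
Since $M_f=I$, Bessel's inequality yields
$$\mathcal N(f)=\|\mathbb E[fc^\top]\|_F^2\le q+2\sum_i\mathbb E\bar c_i^{\,2}+\frac{6P^2}{q^2}=\tilde O(k^{2/3}).$$
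Dividing by $s=k-1$ completes the proof. $\blacksquare$
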